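# Estimation Under Heterogeneous Privacy: Hiding the Demands Can Be Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under heterogeneous differential privacy, each of $n$ users chooses a privacy level. These choices are usually treated as public, although they can be as revealing as the data. We determine the cost of protecting them too. For every statistical task, one algorithm protects the demands and nearly matches the best algorithm for public demands, once all demands are scaled by $1-\gamma$ and users with total demand $O_\gamma(\log\log n)$ are withdrawn. We show that the order $\log\log n$ is necessary. For bounded mean estimation this cost disappears: the minimax error for public demands is attained with its leading constant, uniformly over all demand profiles.

## I. Introduction

Heterogeneous Differential Privacy (HDP) lets user $i$ demand a privacy level $\epsilon_i$ for her data [3], [4]. Chaudhuri and Courtade [1] gave an affine mean estimator, ADPM, that is minimax optimal up to constants for two groups of users. Its weights saturate, so permissive users receive more privacy than they ask for. Arbitrary profiles are treated in [2].

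These guarantees cover the data but not the demands. Yet choosing a strict setting on a health platform says something about the user. Moreover, ADPM computes its saturation level and its noise scale from everyone's choices. We ask how much accuracy is lost, in mean estimation and in general, when the server must protect the demands as well.

### A. Our Contribution

We require the output to be $\epsilon_i$-indistinguishable both from the output with a different $x_i$ and from the output with user $i$ absent. The benchmark is the minimax error when the true profile is public.

For general tasks, the price is additive in the total demand and has order exactly $\log\log n$. Theorem 1 gives a reduction that works for every task and every profile, including profiles with public users. Theorem 2 gives a task for which no constant factor in the demands can replace the additive term.

For the problem of [1], hiding the demands is free (Theorem 3). A simple estimator is optimal up to constants and extends the free privacy of [1] to the demands. A second estimator has error $(1+o(1))$ times the minimax error over all estimators, affine or not.

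Section II states the results, Section III outlines the arguments, and Section IV discusses baselines. Complete proofs are in the appendices.

### B. Related Work

Mean estimation with public demands is studied in [1], [2], [5]. Chaudhuri and Courtade [6] observed that HDP is inadequate when data and demands are correlated, and proposed an add-remove definition with mechanisms satisfying it. Our definition imposes their requirement together with HDP.

Three other results are close to ours. Dong and Ge [7] treat Gaussian mean estimation, including a variant with a sensitive profile, up to logarithmic factors. Chen et al. [8] give a generic method for secret per-record budgets, benchmarked against the smallest budget present. Kulesza, Suresh and Wang [9] show that, at a common privacy level, hiding the sample size preserves the leading constant for the empirical mean. We know of no earlier comparison with the full public profile for arbitrary tasks, and no leading-constant result for heterogeneous demands.

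We use the sampling mechanism of [4], private partitions [10], the sparse vector technique [11] and the exponential mechanism [12]. Selecting a preliminary budget from a geometric sequence follows [13], [14]. The lower bound combines packing [15] with secret sharing [16], which was used to separate privacy models in [17].

## II. Problem Definition

A *profile* is a vector $\epsilon\in[0,\infty]^n$. The *mass* of a set $S$ of users is $\epsilon(S)=\sum_{i\in S}\epsilon_i$, and $\epsilon_{-S}$ is the profile with the entries in $S$ set to zero. Two laws are *$b$-close* if their probabilities of every event are within a factor $e^b$. For $b=\infty$ this is no constraint. Logarithms are natural.

An algorithm is *$\epsilon$-DP* if replacing $x_i$ always gives $\epsilon_i$-close output laws. A user with demand zero is therefore ignored.

**Definition 1 (Demand privacy).** An algorithm $M(x,\epsilon)$ is *demand-private* if, for every input and every $i$, its output law is $\epsilon_i$-close to the law obtained by

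- replacing $x_i$ with any other value, and to the law obtained by
- replacing $\epsilon_i$ with zero.

Changing $(x_i,\epsilon_i)$ to $(x_i',\epsilon_i')$ thus costs at most $\epsilon_i+\epsilon_i'$. One cannot require $\min\{\epsilon_i,\epsilon_i'\}$, since taking $\epsilon_i'=0$ would force every user to be ignored.

A *task* consists of a class $\mathcal P$ of distributions and a loss $\mathrm{loss}(P,y)\in[0,1]$. As in [1], accuracy is measured on i.i.d. data whose law does not depend on the demands:
$$E(M,\epsilon)=\sup_{P\in\mathcal P}\ \mathbb E_{X\sim P^n}\,\mathrm{loss}(P,M(X,\epsilon)).$$
Let $L(\epsilon)$ be the infimum of this error over $\epsilon$-DP algorithms, which may be designed for the given $\epsilon$. It is nonincreasing in $\epsilon$ and depends only on the multiset of nonzero demands. Every demand-private $M$ satisfies $E(M,\epsilon)\ge L(\epsilon)$.

In *mean estimation*, $\mathcal P$ contains all distributions on $[-\frac12,\frac12]$, the output lies in this interval, and the loss is $(y-\mu_P)^2$.

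Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are universal.

### A. Main Results

**Theorem 1 (Upper Bound).** For every task, $n\ge16$ and $\gamma\in(0,1)$, there is a demand-private $M$ such that, for all profiles,
$$E(M,\epsilon)\le\max_{S:\ \epsilon(S)\le\Lambda}L\big((1-\gamma)\epsilon_{-S}\big)+e^{-1/\gamma},\qquad \Lambda=O(\gamma^{-6}\log\log n).$$

**Theorem 2 (Lower Bound).** Fix $\kappa\in(0,1]$. For every large $n$ there are a task and a family of profiles in $[0,1]^n$ such that, as $n\to\infty$:

(A) $L(\kappa\epsilon_{-S})=o(1)$, uniformly over the family and over all $S$ with $\epsilon(S)\le\frac{\kappa}{200}\log\log n$;

(B) every demand-private algorithm has error $1-o(1)$ on some profile in the family.

For mean estimation, define $\Phi=\Phi(\epsilon)$ and $r$ by
$$\Phi=\sum_i\min\{\epsilon_i,1/\Phi\},\qquad r_i=\min\{\epsilon_i,1/\Phi\}.\tag{1}$$
The positive solution is unique when $\epsilon\neq0$. For $\epsilon=0$, put $\Phi=0$ and $r=0$.

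> **Algorithm 1.** Compute $r$ from (1). Return $y\in[-\frac12,\frac12]$ drawn with density proportional to $\exp\big(-\frac14\big|\sum_i r_i(x_i-y)\big|\big)$.

**Theorem 3 (Mean Estimation).**

(A) Algorithm 1 is demand-private, and both comparisons in Definition 1 hold with $r_i$ in place of $\epsilon_i$. Its error is at most $\min\{1,38/\Phi^2\}\lesssim L(\epsilon)$.

(B) There is a universal $C$ such that, for every $n$, some demand-private $M$ satisfies
$$E(M,\epsilon)\le\big(1+C\,L(\epsilon)^{1/40}\big)\,L(\epsilon)\qquad\text{for all }\epsilon\in[0,\infty]^n.$$

Algorithm 1 takes $O(n\log n)$ time, by sorting the demands. The algorithms of Theorems 1 and 3(B) call a near-minimax algorithm for public demands, so we make no running-time claim for them. The exponents $6$ and $1/40$ are not optimized.

### B. Interpreting the Bounds

**Two groups.** Suppose $nf$ users demand $\epsilon_1$ and the rest demand $\epsilon_2\ge\epsilon_1$. Theorem 1 withdraws at most $\Lambda/\epsilon_k$ users from group $k$, and it never withdraws a public user.

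**Free privacy.** ADPM saturates at $\epsilon_1+8/(nf\epsilon_1)$. By (1), $1/\Phi\le\max\{\epsilon_1,1/(nf\epsilon_1)\}$. At a constant factor in error, Algorithm 1 therefore offers at least as much free privacy as ADPM, and this privacy also covers the demands.

**Uniformity in $n$.** Theorem 3(B) applies even when the total demand is far below $\log\log n$, where Theorem 1 says nothing.

## III. Proof Sketches

### A. Upper Bounds

The server privately groups nearby demand levels into blocks of mass at least about $\log\log n$. It publishes a number of seats for each block, fills the seats by lottery, and runs an algorithm designed for the public profile of the seats.

Every block loses some mass to noise, and there can be many blocks. The main step shows that these losses do not accumulate. A shortage of seats at one level is passed to a stricter level, where each missing seat carries less mass.

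For the mean, very strict users can first be merged at a common level, which removes the dependence on $n$. We then show that $L$ is stable under each change made to the profile. This requires no formula for $L$.

### B. Lower Bound

We build about $\log n$ questions and equally many profiles, so that profile $k$ can answer question $k$ and no other. A correct answer then identifies the profile. Under demand privacy, identifying one of $K$ profiles requires mass of order $\log K$.

## IV. Baseline Schemes

The comparisons here are analytic; we report no experiments.

**ADPM.** Removing a user generally changes the Laplace scale. Laplace laws with different scales have an unbounded likelihood ratio, so ADPM is not demand-private.

**Proportional weights.** Each unnormalized weight depends only on its owner's demand, which makes it easy to protect. However, one permissive user can then dominate the estimate [1].

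**A noisy histogram of demands.** One could count each level and discard the levels lost in the noise. For $\epsilon_i=1/(100i)$, every factor-two band has mass $O(1)$, so this discards mass of order $\log n$. Theorem 1 improves that loss exponentially.

## V. Conclusion

Protecting the demands costs an additive $\Theta(\log\log n)$ of total demand in the worst case over tasks, and asymptotically nothing for the bounded mean. Our hard task is artificial and has many possible answers. We leave open whether a growing cost is ever necessary for binary hypothesis testing, and what replaces $\log\log n$ under approximate privacy.

## Appendix A. Useful Results

The first lemma is the usual amplification by sampling.

**Lemma 1.** If $P_0,P,P'$ are pairwise $b$-close, then $P_0$, $(1-q)P_0+qP$ and $(1-q)P_0+qP'$ are pairwise $\log(1+q(e^b-1))$-close.

*Proof.* On any event, the three original probabilities lie in some interval $[v,e^bv]$. The new ones are at least $v$ and differ by at most $q(e^b-1)v$. ∎

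To *seat* a pool of users in $m$ seats, pad it with a fixed dummy value if it has fewer than $m$ members. Then choose a uniformly random injection from the seats to the pool.

**Lemma 2.** Adding a user to the pool, or replacing her data, changes at most one seat under a suitable coupling.

*Proof.* This is clear for a replacement, and for an addition that displaces a dummy. Otherwise, seat the larger pool. If the new user is seated, replace her by a uniformly random unseated member. The result is a uniform injection into the smaller pool. ∎

**Lemma 3.** Suppose an algorithm protects $k\le m$ of its inputs at levels $a_1,\dots,a_k\le\gamma$. Fill these inputs from $m$ users by a uniformly random injection. Then each user's data is protected at level $e^{3\gamma}\sum_s a_s/m$.

*Proof.* Add ignored inputs so that $k=m$. Fix an event and a user. Let $p_s(x)$ be the probability of the event when she has value $x$ and occupies input $s$, and let $p(x)$ be the average over $s$. Swapping two inputs shows that $p_s(x')\le e^{2\gamma}p(x')$. Hence
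$$p(x)-p(x')\le\frac1m\sum_s(e^{a_s}-1)p_s(x')\le e^{3\gamma}\frac{\sum_sa_s}{m}\,p(x').\qquad∎$$

## Appendix B. Upper Bound Proof

Throughout, $\gamma_0\le1/20$ is a sufficiently small universal constant.

**Proposition 1.** Let $0<\sigma<\gamma\le\gamma_0$ and $\lambda=\gamma^{-5}\log\log(1/\sigma)$. For every task there is a demand-private $M$ that treats demands below $\sigma$ as zero and, on every profile with no entry in $(0,\sigma)$, satisfies
$$E(M,\epsilon)\le\max_{\epsilon(S)\le8\lambda}L\big((1-12\gamma)\epsilon_{-S}\big)+e^{-1/\gamma}.$$

Theorem 1 follows by using $\gamma_0\gamma$ in place of $\gamma$ and taking $\sigma=\gamma_0\gamma/n$. The users below $\sigma$ have mass at most $1$ and are added to $S$.

### A. The Algorithm

Put $\delta=\gamma^2\lambda$. Round each finite demand of at least $\sigma$ down to a *level* $\gamma(1+\gamma)^l$, $l\in\mathbb Z$. Levels below $\gamma$ are *low*, and the others are *high*. There are $K\le2\gamma^{-1}\log(1/\sigma)$ possible low levels. In this appendix, masses use rounded demands unless stated otherwise. All noise variables are independent $\mathrm{Laplace}(1/\gamma)$.

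1. **Blocks.** Scan the low levels upwards. When a block opens, draw a threshold equal to $2\lambda$ plus noise. After adding each level, close the block if its mass plus fresh noise reaches the threshold. A last block that remains open receives no seats.

2. **Low seats.** Let closed block $j$ have mass $W_j$ and top level $t_j$. Release $\widehat W_j=W_j+\text{noise}$, and create $m_j=\lfloor(\widehat W_j-2\delta)/t_j\rfloor_+$ seats of level $t_j$. Each user of level $b$ in this block joins its pool independently with probability $b/t_j$.

3. **High seats.** For each high level $b$, release its mass plus noise, denoted $\widehat h$. If $b\le2\gamma^{-3}$, create $\lfloor(\widehat h-\gamma^{-3})/b\rfloor_+$ seats of level $b$. Otherwise, the number of seats is the nonnegative integer nearest to $\widehat h/b$. The pool consists of all users of that level. Each public user gets a seat of level $\infty$.

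4. **Output.** Let $\hat\epsilon$ be $(1-6\gamma)$ times the vector of seat levels. Seat the pools, and run an $\hat\epsilon$-DP algorithm with error at most $L(\hat\epsilon)+\frac13e^{-1/\gamma}$.

By Borel–Cantelli, there are almost surely finitely many seats. Thus $\hat\epsilon$ takes countably many values.

### B. Privacy

Consider a user of finite level $b$. The partition and the noisy masses do not depend on the data.

Suppose $b$ is low. The probability of a given partition is a product with one factor per block. Removing her changes only the factor of her own block, whose running masses move by at most $b$. Shifting the threshold noise by $b$ and the closing noise by $2b$, as in the sparse vector argument [11], bounds the ratio by $e^{3\gamma b}$. Releasing $\widehat W_j$ costs another $\gamma b$.

Given these releases, Lemmas 1 and 2 bound the remaining cost of either comparison in Definition 1 by
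$$\frac b{t_j}\big(e^{(1-6\gamma)t_j}-1\big)\le(1-6\gamma)e^\gamma b\le(1-4\gamma)b.$$
This cost is zero if her block remains open. The total is at most $b$.

If $b$ is high, the total is at most $\gamma b+(1-6\gamma)b\le b$. Hence $M$ is demand-private.

### C. The Seats Are Filled

Steps 1 and 2 use at most $3K$ noise variables. All are at most $\delta$ in magnitude, except with probability $3Ke^{-\gamma\delta}$. In that case:

- the open block has mass at most $3\lambda$;
- each closed block has mass at most $3\lambda$ below its top level;
- each closed block has $W_j\ge2\lambda-2\delta$, and so

$$\lambda\le W_j-4\delta\le m_jt_j\le W_j-\delta.\tag{2}$$

The size of pool $j$ has mean $W_j/t_j$. Its random part is a sum of independent Bernoulli variables with mean at most $3\lambda/t_j$. By Chernoff's bound, the pool has fewer than $m_j$ members with probability at most $e^{-\delta^2/(6\lambda t_j)}\le e^{-\gamma\delta/6}$.

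At each high level $b$, require the noise to have magnitude less than $\max\{\gamma^{-3},b/2\}$. At most $\gamma^{-2}$ high levels satisfy $b\le2\gamma^{-3}$. Summing a geometric series over the others, the requirement fails with probability at most $(\gamma^{-2}+2)e^{-1/\gamma^2}$. When it holds, levels above $2\gamma^{-3}$ are counted exactly. Every other high level fills its seats and leaves mass at most $4\gamma^{-3}$ unseated.

Since $\gamma\delta=\gamma^{-2}\log\log(1/\sigma)$, these failure probabilities sum to at most $\frac23e^{-1/\gamma}$. Outside the failure events, the seats hold distinct users chosen independently of the data, so their contents are i.i.d. It remains to bound $L(\hat\epsilon)$ in this case.

### D. The Losses Do Not Accumulate

The following assignment is used only in the analysis, so it may depend on the true profile.

**Claim.** All low users, except a set of mass at most $3\lambda$, can be assigned to closed blocks so that block $j$ receives at most $m_j$ users, of total mass at most $(1+\gamma)m_jt_j$.

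*Proof.* Process the closed blocks from the highest to the lowest. Keep a queue of unassigned users in decreasing order of level, starting with the users of the open block. We show that the mass $u$ of the queue stays at most $3\lambda$.

On reaching block $j$, every user already in the queue has level at least $(1+\gamma)t_j$. Call these users *old*. Append the users of block $j$, and assign to this block the longest prefix that respects both limits. Let $u'$ be the remaining mass.

If the prefix contains every user of level at least $t_j$, then only users below the top level remain, so $u'\le3\lambda$. Otherwise, all assigned users have level at least $t_j$, and there are two cases.

- The mass limit stopped the prefix, or the prefix consists of $m_j$ old users. Its mass is then at least $(1+\gamma)m_jt_j-\gamma$. By (2) and $\gamma\lambda\ge5\delta$, this is at least $W_j$. Hence $u'\le u$.

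- The prefix has $m_j$ users and includes all the old ones. An old user of level $b$ has $b-t_j\ge\gamma b/2$, so the prefix has mass at least $m_jt_j+\gamma u/2$. By (2),
$$u'\le(1-\gamma/2)u+4\delta\le3\lambda.\qquad∎$$

Let $S$ consist of the final queue and the unseated high users. Its unrounded mass is at most $(1+\gamma)(3\lambda+4\gamma^{-5})\le8\lambda$.

Take any $(1-12\gamma)\epsilon_{-S}$-DP algorithm. It protects an input of rounded level $b$ at level $(1-11\gamma)b$. We run it on the seats as follows. Each high or public input reads its own seat of the same level. The inputs assigned to block $j$ read that block's seats through a uniformly random injection.

By Lemma 3, each seat of block $j$ is protected at level
$$e^{3\gamma}(1-11\gamma)(1+\gamma)t_j\le(1-6\gamma)t_j.$$
The resulting algorithm is therefore $\hat\epsilon$-DP. Distinct inputs read distinct seats, so its error is unchanged. Thus $L(\hat\epsilon)\le L((1-12\gamma)\epsilon_{-S})$, which proves Proposition 1. ∎

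## Appendix C. Lower Bound Proof

**The task.** Put
$$K=\Big\lfloor\frac{\log n}{7}\Big\rfloor,\qquad A=\frac{\kappa\log K}{66},\qquad B=\frac{32\log K}{66},\qquad N_j=8^{K+j}\quad(1\le j\le2K).$$
For $W\in\{A,B\}$, let $Q_W=\lceil e^{\kappa W/16}\rceil$. Fix a prime $q>n^3$.

A distribution in $\mathcal P$ is specified by polynomials $p_1,\dots,p_{2K}$ over $\mathbb F_q$ with $\deg p_j\le N_j/4$. The *secret* $s_j=p_j(0)$ lies in $\{1,\dots,Q_B\}$ for $j\le K$, and in $\{1,\dots,Q_A\}$ for $j>K$. One sample is
$$(U,p_1(U),\dots,p_{2K}(U)),\qquad U\text{ uniform on }\mathbb F_q\setminus\{0\}.$$
The loss is zero if the output equals $(k',s_{K+k'},s_{K+1-k'})$ for some $k'\in[K]$, and one otherwise.

**The profiles.** In profile $k\in[K]$, a large group of $N_{K+k}$ users shares mass $A$ equally. A small group of $N_{K+1-k}$ users shares mass $B$ equally. All other demands are zero. For large $n$, we have $2\cdot8^{3K}\le n$ and all demands are at most $1$.

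**Proof of (A).** For large $n$, $\epsilon(S)\le A/2$, so at least half of each group remains. Consider a group of original size $N_j$ and mass $W$, and use $N_j/2$ of its remaining users.

Give each candidate $s$ a score: the largest number of these samples matched by a polynomial of degree at most $N_j/4$ with constant term $s$. The score has sensitivity one. Select $s$ with probability proportional to $\exp(\kappa W\cdot\text{score}/(2N_j))$. This protects each user at level $\kappa W/N_j$, as required.

With probability at least $1-1/n$, all evaluation points are distinct. The true secret then scores $N_j/2$, and every other candidate scores at most $N_j/4$. The selection fails with probability at most $(Q_W-1)e^{-\kappa W/8}\le e^{-\kappa W/16}$. Applying this to both groups gives a correct answer with $k'=k$, with probability $1-o(1)$.

**Proof of (B).** Draw all secrets and all other coefficients independently and uniformly. Evaluations of $p_j$ at up to $N_j/4$ nonzero points are then independent of $s_j$ [16]. Run a demand-private algorithm on profile $k$, and let $k'$ be the index it outputs.

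- **Case $k'>k$.** There are at most $2N_{K+k}\le N_{K+k'}/4$ active users. All secrets $s_{K+k'}$ with $k'>k$ are therefore independent of the output. The probability of a correct answer with $k'>k$ is at most $1/Q_A$.

- **Case $k'<k$.** Set the demands of the large group to zero, one at a time. This changes probabilities by a factor of at most $e^A$. The small group has at most $N_{K+1-k'}/4$ users, so all secrets $s_{K+1-k'}$ with $k'<k$ are now independent of the output. The original probability of a correct answer with $k'<k$ is at most $e^A/Q_B\le e^{-A}$.

- **Case $k'=k$.** When all demands are zero, the output has a fixed law. Choose $k$ so that this law gives the index $k$ probability at most $1/K$. Under profile $k$, that probability is at most $e^{A+B}/K\le K^{-1/2}$.

For this $k$, the average success probability is at most $1/Q_A+e^{-A}+K^{-1/2}=o(1)$. Hence the worst-case error is $1-o(1)$. ∎

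## Appendix D. Mean Estimation Proof

### A. Proof of Theorem 3(A)

By (1), $\|r\|_1=\Phi$, $\|r\|_2\le1$ and $\Phi\le\sqrt n$. Also, $\Phi$ is nondecreasing in $\epsilon$.

Set $\epsilon_i$ to zero, and let $\Phi',r'$ be the new values. Since $\Phi'\le\Phi$, we have $r'_j\ge r_j$ for $j\ne i$. These increases sum to $\Phi'-\Phi+r_i$. Therefore
$$0\le\Phi-\Phi'\le r_i,\qquad\|r-r'\|_1\le2r_i.\tag{3}$$
Either change in Definition 1 thus moves $|\sum_jr_j(x_j-y)|$ by at most $2r_i$ for every $y$. The normalized density changes by a factor of at most $e^{r_i}$.

For $\Phi>0$, let $\bar X=\langle r,X\rangle/\Phi$. It has mean $\mu_P$ and variance at most $1/(4\Phi^2)$. On either side of $\bar X$, the distance $|y-\bar X|$ is a truncated exponential variable of scale $4/\Phi$, so its second moment is at most $32/\Phi^2$. The error is at most $(\frac12+\sqrt{32})^2/\Phi^2\le38/\Phi^2$.

The Le Cam bound of [1, Appendix C] states that, for every $T\subseteq[n]$ and $d\in[0,\frac12]$,
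$$L(\epsilon)\ge\frac{d^2}{8}\Big(1-2d\,\epsilon(T)-d\sqrt{3(n-|T|)/2}\Big).$$
It uses no privacy constraint outside $T$. Take $T=\{i:\epsilon_i<1/\Phi\}$, so that $\epsilon(T)\le\Phi$ and $n-|T|\le\Phi^2$. With $d=\min\{\frac12,\frac1{8\Phi}\}$, we conclude that
$$2^{-10}\min\{1,\Phi^{-2}\}\le L(\epsilon)\le38\,\Phi^{-2}.\tag{4}$$
This proves (A). ∎

### B. Stability of the Minimax Error

**Lemma 4.** Let $c\in(0,1]$.

(i) $L(c\epsilon)\le c^{-2}L(\epsilon)$.

(ii) Let $S$ have finite mass, and put $\alpha=\sum_{i\in S}\epsilon_i/(1-c\tanh(\epsilon_i/2))$. Let $w$ be a probability vector on users outside $S$, possibly including new users of demand zero. For every $\rho>0$,
$$L(\epsilon_{-S}+\alpha w)\le c^{-2}e^{\alpha\rho}L(\epsilon)+2e^{-2\rho^2/\|w\|_2^2}.$$

*Proof.* Let $M$ be $\epsilon$-DP. Define $M_c(x)$ by running $M$ on independent $\pm\frac12$ variables with means $cx_i$.

The probability of any event under $M_c$ is affine in each $x_i$. It is proportional to $1+2c\theta x_i$ for some $|\theta|\le\tanh(\epsilon_i/2)$ depending on the other coordinates. Concavity gives $c\tanh(\epsilon_i/2)\le\tanh(c\epsilon_i/2)$, so $M_c$ is $c\epsilon$-DP.

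On i.i.d. data with mean $\mu$, the inputs of $M$ are i.i.d. with mean $c\mu$. Dividing the output by $c$ and clipping it to $[-\frac12,\frac12]$ proves (i).

For (ii), feed $\bar X=\langle w,X\rangle$ to every coordinate of $M_c$ in $S$. The logarithmic derivative of $1+2c\theta x_i$ is at most $\epsilon_i/(1-c\tanh(\epsilon_i/2))$ in magnitude. Moving $\bar X$ by $z$ therefore gives $\alpha|z|$-close laws. Hence user $j$ is protected at level $\epsilon_j+\alpha w_j$.

Now condition on the data outside $S$. Because the probabilities are affine in each coordinate, feeding the constant $\mu$ to $S$ gives the same law as feeding independent samples. When $|\bar X-\mu|\le\rho$, feeding $\bar X$ instead multiplies the conditional expected loss by at most $e^{\alpha\rho}$. Hoeffding's inequality bounds the probability of the other case, where the loss is at most one. ∎

**Lemma 5.** Let $\Phi=\Phi(\epsilon)$ exceed a large universal constant.

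(i) If $\epsilon(S)\le\Phi^{1/2}$, then $L(\epsilon_{-S})\le(1+O(\Phi^{-1/5}))L(\epsilon)$.

(ii) Let $0<\sigma\le16\Phi^{-2}$. Independently *promote* each demand $\epsilon_i<\sigma$ to $\sigma$ with probability $(e^{\epsilon_i}-1)/(e^\sigma-1)$, and otherwise set it to zero. With probability $1-O(\Phi^{-3})$, the resulting profile $\epsilon'$ satisfies $L(\epsilon')\le(1+O(\Phi^{-1/5}))L(\epsilon)$.

*Proof.* (i) Apply Lemma 4(ii) with
$$c=1-\Phi^{-1/4},\qquad w=\frac{r_{-S}}{\|r_{-S}\|_1},\qquad\rho=\frac{\log\Phi}{\Phi}.$$
Here $\alpha\le\Phi^{3/4}$ and $\|r_{-S}\|_1\ge\Phi/2$. It follows that
$$\alpha w\le2\Phi^{-1/4}\epsilon_{-S},\qquad\alpha\rho\le\Phi^{-1/4}\log\Phi,\qquad\|w\|_2\le2/\Phi.$$
The additive term is $O(\Phi^{-3})$, which is $O(L(\epsilon)/\Phi)$ by (4). Lemma 4(i) removes the factor $1+2\Phi^{-1/4}$ from the demands.

(ii) Let $S=\{i:\epsilon_i<\sigma\}$ and $a=\epsilon(S)$. Since $\sigma<1/\Phi$, (1) gives $a\le\Phi$. If $a\le\Phi^{1/2}$, use (i) and $\epsilon'\ge\epsilon_{-S}$.

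Otherwise, the number $m$ of promoted users has mean at least $e^{-\sigma}a/\sigma\gtrsim\Phi^{5/2}$. By Chernoff's bound, $m\ge(1-\Phi^{-1/2})a/\sigma$ with probability $1-O(\Phi^{-3})$.

Apply Lemma 4(ii) with $c=1$, $w$ uniform on $m$ new users, and $\rho=(\log\Phi)/\sqrt m$. Now $\alpha\le a/(1-\sigma)$, so
$$\alpha/m\le(1+O(\Phi^{-1/2}))\sigma,\qquad\alpha\rho\lesssim\sqrt{a\sigma}\,\log\Phi\lesssim\Phi^{-1/2}\log\Phi.$$
After relabeling users, $\epsilon_{-S}+\alpha w\le(1+O(\Phi^{-1/2}))\epsilon'$. The additive term is again $O(\Phi^{-3})$, and Lemma 4(i) completes the proof. ∎

### C. Proof of Theorem 3(B)

Let $\gamma_j=2^{-j/20}$, and let $j_0$ be the least integer with $\gamma_{j_0}\le\gamma_0$. The estimator has three steps.

1. For $j=\lceil\log_2n\rceil$ down to $j_0$, draw independent $Z_j\sim\mathrm{Laplace}(30/\gamma_j)$. Stop at the first $j$ with $\Phi+Z_j\ge2^j$. If there is none, output $0$.
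2. Put $\gamma=\gamma_j$ and $\sigma=4^{-j}$. Apply the promotion of Lemma 5(ii) to $(1-\gamma)\epsilon$, obtaining $\epsilon'$, which is kept secret.
3. Run the algorithm of Proposition 1 on $(x,\epsilon')$ with parameters $\gamma,\sigma$.

**Privacy.** Step 1 does not read the data. The event of stopping at $j$ involves only the tests with index at least $j$. By (3), removing user $i$ changes its log-probability by at most
$$\epsilon_i\sum_{k\ge j}\gamma_k/30\le\gamma_j\epsilon_i.$$
The same bound with $j_0$ covers the event of never stopping. Given $j$, Proposition 1 and Lemma 1 show that steps 2 and 3 cost at most $(1-\gamma_j)\epsilon_i$ in either comparison. Summing over the outcomes of step 1 proves demand privacy.

**Accuracy.** If $\Phi$ is below a universal constant, then $L(\epsilon)\gtrsim1$ by (4), and the claim holds for large $C$. So assume that $\Phi$ is large.

Stopping at an index with $2^j>2\Phi$ requires $Z_j\ge2^{j-1}$. Passing the index with $\Phi/4<2^j\le\Phi/2$ without stopping requires $Z_j\le-\Phi/2$. Summing the Laplace tails shows that, with probability $1-O(\Phi^{-3})$, step 1 stops with $\Phi/4\le2^j\le2\Phi$. In this case $\gamma$ has order $\Phi^{-1/20}$, and $\sigma\le16\Phi^{-2}$.

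By (1), $(1-\gamma)\Phi\le\Phi((1-\gamma)\epsilon)\le\Phi$. Lemmas 4(i) and 5(ii) then give
$$L(\epsilon')\le(1+O(\gamma))L(\epsilon)$$
with probability $1-O(\Phi^{-3})$. By (4), this implies $\Phi(\epsilon')\gtrsim\Phi$.

The mass withdrawn in Proposition 1 is $8\lambda=O(\Phi^{1/4}\log\log\Phi)$, which is at most $\Phi(\epsilon')^{1/2}$. Proposition 1 and Lemmas 4(i) and 5(i) now yield
$$E(M,\epsilon)\le\big(1+O(\Phi^{-1/20})\big)L(\epsilon)+O(\Phi^{-3}).$$
Since $\Phi^{-2}\lesssim L(\epsilon)$ by (4), this is the claimed bound. ∎
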